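\documentclass{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{Pr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\mFCR}{\mathrm{mFCR}}
\newcommand{\FCP}{\mathrm{FCP}}

\title{Adaptive Online Control of the False Coverage Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online selective inference, parameters arrive one at a time, and for each one we decide immediately whether to report a confidence interval. The LORD-CI procedure of Weinstein and Ramdas controls the false coverage rate (FCR) by paying, at every step, a level that is fixed before the observation is seen. We prove that the same finite-sample guarantee holds when the payment depends on the observation and is even allowed to be negative.

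This has two consequences. First, monotone generalized alpha-investing, SAFFRON and ADDIS have FCR analogs that make exactly the same selections, contrary to a conjecture of Weinstein and Ramdas. For a constant-level version of SAFFRON, our condition on the intervals is also necessary. Second, in the normal means model there is a single online procedure that reports only sign-determining intervals, has $\FCR\le\alpha$ at every horizon for every fixed sequence of means, and attains the long-run utility of the Bayes oracle when the means are drawn from any unknown distribution. No procedure that controls the modified FCR does better, online or offline, whereas LORD-CI can be worse by an arbitrarily large factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A laboratory screens one compound per day. On day $i$ it measures $X_i\sim N(\theta_i,1)$, and if the compound looks active it publishes a confidence interval (CI) for $\theta_i$. The laboratory wants the expected fraction of published intervals that miss their targets to be at most $\alpha=0.1$. This quantity is the false coverage rate (FCR) of \citet{BY}.

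\citet{WR} gave two ways to achieve this. The first is to condition on selection, but then the published intervals cannot be guaranteed to exclude zero. The second, LORD-CI, uses marginal intervals at levels $\alpha_i$ whose running sum is at most $\alpha$ times the number of reports. If one compound in a thousand is reported, these levels average at most $10^{-4}$. An observation $X_i=10$ is then typically reported as $10\pm3.9$ or worse, although a compound with such an effect is all but certain to be selected.

The width comes from the accounting: LORD-CI pays $\alpha_i$ whatever it observes. In online testing, alpha-investing \citep{FS,AR,RYWJ}, SAFFRON \citep{SAFFRON} and ADDIS \citep{ADDIS} gain power by paying only on some outcomes. They exploit the fact that a non-null hypothesis cannot be falsely rejected. An interval, however, can miss any parameter value. Weinstein and Ramdas (2019, Section~7) accordingly conjectured that these algorithms, and SAFFRON in particular, have no natural FCR analogs.

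\smallskip
In this paper we extend the main theorem of \citet{WR}, their Theorem~4, to payments that depend on the observation (Theorem~\ref{thm:main}). The extension loses nothing in the level, and it contains the FCR guarantees for both marginal and conditional intervals. It yields the FCR analogs that were conjectured not to exist (Theorem~\ref{thm:tests}). In the laboratory example, setting aside half of $\alpha$ gives intervals that always exclude zero and whose half-length for large observations is at most about $1.96$, however rare the selections are. We also show what is right in the conjecture: for a constant-level version of SAFFRON, a fixed interval rule can be bounded only if some of $\alpha$ is set aside (Theorem~\ref{thm:converse}).

Allowing negative payments takes us as far as one can go in the long run. We construct one procedure that is valid for all fixed parameter sequences and matches an oracle who knows the distribution of the parameters and chooses selections and intervals jointly (Theorem~\ref{thm:oracle}). Its advantage over LORD-CI is unbounded (Proposition~\ref{prop:gap}).

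\smallskip
Later work on online FCR control has gone in other directions. The e-LOND-CI procedure of \citet{XR} allows arbitrary dependence and arbitrary selection. It also fixes its levels in advance, and Proposition~\ref{prop:gap} applies to it. Online selective conformal methods \citep{CAP,SR,HGHR} learn from observed responses, while our parameters are never revealed. \citet{GSW} use estimated local false discovery rates for online testing, with asymptotic error control. Offline, \citet{WY} introduced sign-determining intervals with FCR control, \citet{FB} shorten FCR-adjusted intervals using the form of the selection rule, and \citet{LT} give adaptive procedures for directional errors. We know of no earlier online procedure for unobserved parameters that combines finite-sample FCR control with adaptive payments or with oracle optimality.

\smallskip
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} proves the general guarantee. Section~\ref{sec:tests} treats intervals that accompany online tests. Section~\ref{sec:oracle} constructs the optimal procedure, and Section~\ref{sec:discussion} discusses limitations.

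\section{Problem Setup}\label{sec:setup}

Fix $\alpha\in(0,1)$. The unknown parameters $\theta_1,\theta_2,\dots$ are fixed, and the observations $X_1,X_2,\dots$ are independent, with the law of $X_i$ determined by $\theta_i$. Any external randomization at step $i$ is counted as part of $X_i$. All rules are assumed measurable. We write $\Phi$ for the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$.

Our protocols keep a real-valued \emph{score} $Z_i$ and a real-valued \emph{charge} $C_i$ for each step. The score carries the information that later selections may use, and the charge is the payment. Step $i$ proceeds as follows.
\begin{enumerate}
\item Choose an interval rule and a charge rule. Both may depend on $X_1,\dots,X_{i-1}$ in any way.
\item Observe $X_i$ and compute $Z_i=\zeta_i(X_i;Z_1,\dots,Z_{i-1})$, where $\zeta_i$ is a prespecified function with values in a set $\mathcal Z_i\subseteq\R$. The selection indicator is $S_i=\one{Z_i>0}$.
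\item Apply the two rules to $X_i$ to obtain a set $I_i$ and a charge $C_i$. Report $I_i$ if $S_i=1$.
\end{enumerate}
We assume that each $C_i$ is bounded, with a bound that may depend on $i$. The protocols of \citet{WR} have $Z_i=S_i$.

When discussing step $i$, we use $\Pb_\theta$ and $\E_\theta$ for averages over $X_i$ alone, with $\theta_i=\theta$ and the past held fixed.

\subsection{Error metrics}

Let $V_i=S_i\one{\theta_i\notin I_i}$ and $R_T=\sum_{i\le T}S_i$. The false coverage proportion, the FCR and the modified FCR are
\[
\FCP(T)=\frac{\sum_{i\le T}V_i}{R_T\vee1},\qquad
\FCR(T)=\E[\FCP(T)],\qquad
\mFCR(T)=\frac{\E[\sum_{i\le T}V_i]}{\E[R_T\vee1]}.
\]
An interval that implies a wrong sign, or a false rejection, misses its parameter. So when every report implies a sign or a rejection, the FCR also bounds the false sign rate or the false discovery rate.

\subsection{Main objective}

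A \emph{marginal CI rule} $\mathcal I_i$ satisfies $\Pb_\theta\{\theta\notin\mathcal I_i(X_i,a)\}\le a$ for all $\theta$ and $a$. A LORD-CI procedure reports $\mathcal I_i(X_i,\alpha_i)$, where the levels are functions of past selections and satisfy $\sum_{i\le T}\alpha_i\le\alpha(R_T\vee1)$ for all $T$. Theorem~4 of \citet{WR} states that $\FCR(T)\le\alpha$ for all $T$, provided that additional past selections never turn a selection into a non-selection. We seek the same conclusion for a class of protocols large enough to contain the adaptive testing algorithms and an asymptotically optimal procedure.

\section{Paying after the observation: the invest-CI procedure}\label{sec:main}

\subsection{mFCR control for arbitrary scores}

We ask that the charge cover the error on average, and that it continue to do so when the outcomes with the highest scores are removed.

\begin{definition}[Invest-CI procedure]\label{def:invest}
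A protocol is \emph{calibrated} if, for every step $i$, every past and every $\theta$,
\begin{equation}\label{eq:cal}
\E_\theta\big[(V_i-C_i)\one{Z_i\le s}\big]\le0\qquad\text{for all } s\in(-\infty,\infty].
\end{equation}
An \emph{invest-CI procedure} is a calibrated protocol that maintains the invariant
\begin{equation}\label{eq:inv}
\sum_{i\le T}C_i\le\alpha(R_T\vee1)\qquad\text{for all }T\in\N.
\end{equation}
\end{definition}

Often all selected outcomes have score $1$, and $C_i\ge0$ when $S_i=0$. Then \eqref{eq:cal} is automatic for $s<1$, and calibration reduces to
\begin{equation}\label{eq:simple}
\Pb_\theta\{S_i=1,\ \theta\notin I_i\}\le\E_\theta[C_i]\qquad\text{for all }\theta.
\end{equation}

\begin{proposition}\label{prop:mfcr}
Every invest-CI procedure has $\mFCR(T)\le\alpha$ for all $T\in\N$.
\end{proposition}

\begin{proof}
By \eqref{eq:cal} with $s=\infty$ and then \eqref{eq:inv}, $\E[\sum_{i\le T}V_i]\le\E[\sum_{i\le T}C_i]\le\alpha\E[R_T\vee1]$.
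\end{proof}

\subsection{FCR control for monotone scores}

We call the scores \emph{monotone} if $\zeta_i(x;s_1,\dots,s_{i-1})$ is coordinatewise nondecreasing on $\mathcal Z_1\times\dots\times\mathcal Z_{i-1}$ for every $i$ and $x$. For $Z_i=S_i$ this is the monotonicity condition of Weinstein and Ramdas. No monotonicity is required of the intervals or the charges.

\begin{theorem}\label{thm:main}
An invest-CI procedure has $\FCR(T)\le\alpha$ for all $T\in\N$ and all parameter sequences if either
\begin{enumerate}
\item[(a)] the scores are monotone; or
\item[(b)] for all $i$, $Z_i=S_i$, and $C_i=0$ whenever $S_i=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:transfer} below and the invariant \eqref{eq:inv} give
\[
\FCR(T)=\sum_{i\le T}\E\Big[\frac{V_i}{R_T\vee1}\Big]\le\E\Big[\frac{\sum_{i\le T}C_i}{R_T\vee1}\Big]\le\alpha. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
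A calibrated protocol that satisfies (a) or (b) has $\E[(V_i-C_i)/(R_T\vee1)]\le0$ for all $i\le T$.
\end{lemma}

\begin{proof}
Condition on $(X_j)_{j\ne i}$. This fixes the rules used at step $i$ and leaves the law of $X_i$ unchanged. Later scores depend on $X_i$ only through $Z_i$, so $R_T\vee1=g(Z_i)$ for a function $g:\mathcal Z_i\to\{1,\dots,T\}$.

Under (b), $V_i-C_i$ vanishes unless $Z_i=1$. The conditional expectation is therefore $\E_{\theta_i}[V_i-C_i]/g(1)\le0$.

Under (a), induction on $j$ shows that raising $Z_i$ cannot lower $Z_j$ for any $j>i$. Hence $g$ is nondecreasing. Write
\[
\frac1{g(Z_i)}=\frac1T+\sum_{r=1}^{T-1}\Big(\frac1r-\frac1{r+1}\Big)\one{g(Z_i)\le r}.
\]
Each event $\{g(Z_i)\le r\}$ is empty or has the form $\{Z_i\le s\}$ or $\{Z_i<s\}$. By dominated convergence, \eqref{eq:cal} also holds with $Z_i<s$ in place of $Z_i\le s$. After multiplying the display by $V_i-C_i$, every term on the right thus has nonpositive expectation.
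\end{proof}

The choice $Z_i=S_i$, $C_i=\alpha_i$ in part (a) is exactly Theorem~4 of \citet{WR}. The choice $C_i=\alpha S_i$ in part (b) is their FCR guarantee for conditional intervals. Lemma~\ref{lem:transfer} descends from the leave-one-out lemmas of \citet{JM}, \citet{RYWJ,SAFFRON} and \citet{WR}. What is added is condition \eqref{eq:cal}, which permits negative charges and lets different selected outcomes affect the future differently. Section~\ref{sec:oracle} needs both freedoms.

\section{Intervals that accompany online tests}\label{sec:tests}

\subsection{From charges to intervals}

Given a selection rule and a nonnegative charge rule, define
\[
\pi_i(\theta)=\Pb_\theta\{S_i=1\},\qquad B_i(\theta)=\E_\theta[C_i].
\]
We treat $B_i(\theta)$ as the error budget of the value $\theta$. For any marginal CI rule $\mathcal I_i$, let
\begin{equation}\label{eq:set}
I_i=\big\{\theta:\ B_i(\theta)<\pi_i(\theta)\ \text{ and }\ \theta\in\mathcal I_i(X_i,B_i(\theta))\big\}.
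\end{equation}
This set satisfies \eqref{eq:simple}. Indeed, if $B_i(\theta)\ge\pi_i(\theta)$ then \eqref{eq:simple} holds for any set, and otherwise it follows from marginal validity at level $B_i(\theta)$. Any superset, such as the convex hull, satisfies \eqref{eq:simple} too. Levels that vary with $\theta$ were used for simultaneous intervals by \citet{SB}; here they are dictated by the charge.

The construction applies to any selection rule. We now specialize to selection by an online test.

\subsection{Alpha-investing, SAFFRON and ADDIS with FCR control}

Choose a \emph{reserve} $b\in[0,\alpha)$ and put $\beta=\alpha-b$. Let $P_i$ be a $p$-value computed from $X_i$, and let $S_i=\one{P_i\le\alpha_i}$. Fix $W_0\in(0,\beta]$ and write $\beta_i=\beta-W_0\one{R_{i-1}=0}$, so that
\begin{equation}\label{eq:deposits}
W_0+\sum_{i\le T}\beta_iS_i\le\beta(R_T\vee1).
\end{equation}
We consider two families of testing algorithms, run at level $\beta$, and attach a charge $C_i^0\ge0$ to each.

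\smallskip\noindent
\emph{Monotone generalized alpha-investing}, in the form GAI++ of \citet{RYWJ}. The wealth starts at $W(0)=W_0$ and evolves by $W(i)=W(i-1)-\varphi_i+\psi_iS_i$. Here $\alpha_i>0$, $\varphi_i$ and $\psi_i$ are functions of past selections, $\alpha_i$ is nondecreasing in them, and
\[
0\le\varphi_i\le W(i-1),\qquad 0\le\psi_i\le\min\{\varphi_i+\beta_i,\ \varphi_i/\alpha_i+\beta_i-1\}.
\]
Set $C_i^0=\varphi_i+(\beta_i-\psi_i)S_i$. LORD++ has $\varphi_i=\alpha_i$ and $\psi_i=\beta_i$. We assume $\Pb_\theta\{P_i\le a\}\le a$ for null $\theta$.

\smallskip\noindent
\emph{SAFFRON and ADDIS.} Fix $0<\lambda<\tau\le1$, where $\tau=1$ gives SAFFRON, and a positive nonincreasing sequence $(\gamma_k)_{k\ge1}$ with sum one. With $J_i=\one{\lambda<P_i\le\tau}$ and $n(j,i)=\sum_{j<l<i}J_l$, let
\[
\varphi_i=W_0\gamma_{1+n(0,i)}+\sum_{j<i}\beta_jS_j\gamma_{1+n(j,i)},\qquad
\alpha_i=\min\{\lambda,(\tau-\lambda)\varphi_i\}.
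\]
Set $C_i^0=\varphi_iJ_i$. For null $\theta$ we make the usual assumption that $\Pb_\theta\{P_i\le a\tau\}\le a\,\Pb_\theta\{P_i\le\tau\}$ for $a\in[0,1]$.

\begin{definition}[GAI-CI, SAFFRON-CI and ADDIS-CI]\label{def:tests}
Run the corresponding test at level $\beta$. Take $C_i=C_i^0+bS_i$, and at each rejection report the set \eqref{eq:set}.
\end{definition}

\begin{theorem}\label{thm:tests}
The procedures of Definition~\ref{def:tests} have $\FCR(T)\le\alpha$ and $\mFCR(T)\le\alpha$ for all $T$, and no reported set contains a null value. For $b=0$, they select exactly the rejections of the corresponding level-$\alpha$ test.
\end{theorem}

\begin{proof}
\emph{Invariant.} For alpha-investing, $\sum_{i\le T}C_i^0=W_0+\sum_{i\le T}\beta_iS_i-W(T)$ and $W(T)\ge0$. For SAFFRON and ADDIS, fix $j\ge 0$. The counts $n(j,i)$ are distinct over the steps $i>j$ with $J_i=1$, so $\sum_{i>j}J_i\gamma_{1+n(j,i)}\le1$. In both cases $\sum_{i\le T}C^0_i$ is at most the left side of \eqref{eq:deposits}. Adding $bR_T$ gives \eqref{eq:inv}.

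\emph{Monotonicity.} For alpha-investing take $Z_i=S_i$. For SAFFRON and ADDIS take $Z_i=S_i-J_i\in\{-1,0,1\}$, noting that $S_iJ_i=0$ because $\alpha_i\le\lambda$. Raising past scores cannot decrease any $S_j$ or $\beta_j$, and cannot increase any $n(j,i)$. Hence it cannot decrease $\varphi_i$, $\alpha_i$ or $Z_i$.

\emph{Calibration.} Selected outcomes have score $1$ and charges are nonnegative, so \eqref{eq:simple} suffices, and it holds for the set \eqref{eq:set}. Proposition~\ref{prop:mfcr} and Theorem~\ref{thm:main} now give the error bounds.

\emph{Null values.} We show that $B_i(\theta)\ge\pi_i(\theta)$ for null $\theta$. For alpha-investing, the affine inequality $\varphi_i+(\beta_i-\psi_i)p\ge p$ holds at $p=0$ and $p=\alpha_i$, hence at $p=\pi_i(\theta)\le\alpha_i$. For SAFFRON and ADDIS,
\[
\E_\theta[C_i^0]\ge\varphi_i\Big(1-\frac\lambda\tau\Big)\Pb_\theta\{P_i\le\tau\}\ge\frac{\alpha_i}\tau\Pb_\theta\{P_i\le\tau\}\ge\pi_i(\theta).\qedhere
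\]
\end{proof}

\subsection{Sign-determining intervals in the normal model}

Any test can be turned into a CI procedure trivially, by reporting the complement of the null. The next result shows that the sets above say much more. Let $X_i\sim N(\theta_i,1)$, $P_i=2\Phi(-|X_i|)$ and $\mathcal I_i(x,a)=(x-z_{a/2},x+z_{a/2})$. Selection occurs when $|X_i|\ge t:=z_{\alpha_i/2}$. By symmetry it is enough to consider $X_i=x\ge t$.

\begin{proposition}\label{prop:shape}
For LORD++, SAFFRON and ADDIS, the convex hull of \eqref{eq:set} has the following properties.
\begin{enumerate}
\item[(i)] It is contained in $(0,\infty)$. For a fixed past, its lower endpoint is at least $(1/2-o(1))x$ as $x\to\infty$.
\item[(ii)] If $b>0$, it is contained in $(0,x+z_{b/4})$.
\item[(iii)] If $b>0$ and $x\ge t+z_{b/4}$, it is contained in $(x-z_{b'/2},x+z_{b'/2})$, where $b'=b\,\Phi(x-t-z_{b/4})\ge b/2$.
\end{enumerate}
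\end{proposition}

\begin{proof}
In each case $C_i^0=\varphi_i\one{X_i\in A}$ with $\varphi_i\Pb_0\{X_i\in A\}\ge\alpha_i$, and either $A=\R$ or $A\subseteq(-t,t)$. The ratio
\[
Q(\theta)=\frac{2\,\Pb_\theta\{X_i\ge x\}}{\varphi_i\Pb_\theta\{X_i\in A\}}
\]
is nondecreasing in $\theta$, trivially in the first case and by the monotone likelihood ratio in the second. A value $\theta\le x$ with $Q(\theta)\le1$ has $2\Phi(\theta-x)\le B_i(\theta)$ and is excluded from \eqref{eq:set}. Now $Q(0)\le1$. For fixed $c\in(0,1/2)$, we also have $\log Q(cx)\le\{c^2-(1-c)^2\}x^2/2+o(x^2)\to-\infty$. This proves (i).

Put $\delta=x-t$. Every $\theta$ in \eqref{eq:set} satisfies $2\Phi(-|x-\theta|)>b\,\Phi(\theta-t)$. For $\theta=x+v$ with $v\ge0$, this gives $2\Phi(-v)>b\,\Phi(\delta)\ge b/2$, which proves (ii) and the upper bound in (iii). For $\theta=x-v$ it gives $\Phi(-v)/\Phi(\delta-v)>b/2$. This ratio is nonincreasing in $v$, since $\Phi$ is log-concave. At $v=z_{b'/2}\le z_{b/4}$ it is at most $(b'/2)/\Phi(\delta-z_{b/4})=b/2$. Hence $v<z_{b'/2}$.
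\end{proof}

For example, let $\alpha=0.1$ and $b=0.05$. Once the observation clears the threshold by $2.25$, the half-length is below $2.25$ whatever the value of $\alpha_i$, and the bound decreases to $1.96$. The price is that the test runs at level $0.05$. The hybrid intervals of \citet{AKM} and \citet{McC} pursue a similar compromise for a single selected parameter, by combining conditional and simultaneous inference.

\subsection{A converse for SAFFRON}

We next show that \eqref{eq:simple} cannot be relaxed, and that part (ii) above needs the reserve. Keep the normal model and two-sided $p$-values. Fix $\lambda\in(0,1)$ and $0<a\le\min\{\lambda,(1-\lambda)\alpha\}$. Put $\varphi=a/(1-\lambda)$, $t=z_{a/2}$ and $J_i=\one{P_i>\lambda}$.

\emph{Constant-level SAFFRON} tests at level $a$ until the first time $n$ at which the wealth $\alpha(R_n\vee1)-\varphi\sum_{i\le n}J_i$ is below $\varphi$, and selects nothing afterwards. It maintains SAFFRON's invariant $\sum_{i\le T}\alpha_iJ_i/(1-\lambda)\le\alpha(R_T\vee1)$.

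\begin{theorem}\label{thm:converse}
Let $\mathcal I$ be a fixed rule with $0\notin\mathcal I(x)$ for $|x|\ge t$, and report $\mathcal I(X_i)$ at each rejection of constant-level SAFFRON. Then $\FCR(T)\le\alpha$ for all $T$ and all parameter sequences if and only if
\begin{equation}\label{eq:iff}
\Pb_\theta\{|X|\ge t,\ \theta\notin\mathcal I(X)\}\le\varphi\,\Pb_\theta\{|X|<z_{\lambda/2}\}\qquad\text{for all }\theta\in\R.
\end{equation}
In that case $\mathcal I(x)$ is unbounded above for almost every $x\ge t$.
\end{theorem}

\begin{proof}
Let $C_i=\varphi J_i$ while testing continues, and $C_i=0$ afterwards. The scores $Z_i=S_i-J_i$ are monotone, so Theorem~\ref{thm:main} gives sufficiency.

Suppose that the left side of \eqref{eq:iff} exceeds the right side by $\delta>0$ at $\theta^*$. Fix an integer $M>3/((1-\alpha)a)$. For large $n$, consider a parameter sequence in three phases, of total length $T\le(M+3)n$.

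The first phase has $\lceil(n+1)\varphi/\alpha\rceil\le n+1$ parameters, so large that all are selected with probability tending to one. On that event the phase incurs no charge and leaves wealth at least $(n+1)\varphi$.

The second phase has $n$ parameters equal to $\theta^*$. Testing cannot stop during it. It contributes $n\delta+o_P(n)$ to $\sum_i(V_i-C_i)$ and leaves wealth at most $2n+1$.

The third phase has $Mn$ zeros. Here $V_i=S_i$, so the terms $V_i-C_i$ are bounded martingale differences and contribute $o_P(n)$. While testing continues, the wealth is a random walk with drift $-(1-\alpha)a$. By the choice of $M$, testing stops before time $T$ with probability tending to one, and then $\sum_{i\le T}C_i>\alpha R_T-\varphi$.

Altogether $\sum_{i\le T}V_i\ge\alpha R_T+n\delta/2$ with probability tending to one. On this event $\FCP(T)\ge\alpha+\delta/(2M+6)$, so $\FCR(T)>\alpha$ for large $n$. This proves necessity.

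Finally, suppose that $A=\{x\ge t:\mathcal I(x)\subseteq(-\infty,m]\}$ has positive measure for some integer $m$. For $\theta>m$, \eqref{eq:iff} and $z_{\lambda/2}\le t$ give
\[
\varphi\ \ge\ \frac{\Pb_\theta\{X\in A\}}{\Pb_\theta\{X<t\}}\ \ge\ \int_Ae^{\theta(x-t)}\,d\Phi(x).
\]
The integral tends to infinity with $\theta$, a contradiction.
\end{proof}

In particular, inserting SAFFRON's levels into the usual symmetric intervals is not valid in general.

\section{Selections and intervals that match the Bayes oracle}\label{sec:oracle}

In this section all steps share one model. The parameter space $\Theta$ is a closed subset of a Euclidean space. The observation is Euclidean and has a density $f_\theta(x)$, continuous in $\theta$, with respect to a $\sigma$-finite measure $\nu$. We keep external randomization separate from $X_i$ in the notation. We assume:
\begin{quote}
(A) Every continuous, compactly supported function on $\Theta$ is a uniform limit of functions $\theta\mapsto\E_\theta[g(X)]$ with $g$ bounded.
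\end{quote}
The user specifies a nonempty class $\K$ of open subsets of $\Theta$ that are acceptable as reports, and a utility $u:\K\to[0,1]$. For instance, $\K$ may consist of the sign-determining open intervals. Then $u\equiv1$ counts sign decisions, while $u(I)=1/(1+\mathrm{length}(I))$ also rewards precision.

\subsection{The oracle and its certificates}

A \emph{rule} $d$ is a possibly randomized map from one observation to either no report ($S=0$) or a set $I\in\K$ ($S=1$). Write $V=S\one{\theta\notin I}$, and let $u_d(x)$ be the mean of $S\,u(I)$ given $X=x$. For a distribution $G$ on $\Theta$, let $\E_G$ denote expectation when $\theta\sim G$, and put
\[
D_\theta(d)=\E_\theta[\alpha S-V],\qquad D_G(d)=\E_G[\alpha S-V],\qquad U_G(d)=\E_G[u_d(X)].
\]
The \emph{oracle value} is
\[
U^*(G)=\sup\{U_G(d):D_G(d)\ge0\}.
\]
It is the counterpart for intervals of the testing oracle of \citet{SC}.

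To earn its first wealth, the procedure uses \emph{starter rules} $d^a$, $a\in(0,1)$, that satisfy $\Pb_\theta\{V=1\}\le a$ for all $\theta$. Let $\pi_G(a)$ be the probability that $d^a$ selects when $\theta\sim G$. We call $G$ \emph{detectable} if
\begin{equation}\label{eq:detect}
\frac{\pi_G(a)}{a\log^7(1/a)}\to\infty\qquad\text{as }a\to0.
\end{equation}
In that case $D_G(d^a)\ge\alpha\pi_G(a)-a>0$ for small $a$. Corollary~\ref{cor:normal} verifies (A) and disposes of detectability in the normal model.

A rule that is good for $G$ may be very bad at some values of $\theta$, so we need an observable lower bound on $D_\theta(d)$. A \emph{certificate} for $d$ is a bounded function $y$ such that
\[
\E_\theta[y(X)]\le D_\theta(d)\qquad\text{for all }\theta\in\Theta.
\]

\begin{lemma}\label{lem:list}
There is a sequence $(d_j,y_j)_{j\ge1}$ of rules with certificates such that, for every detectable $G$ and every $q<U^*(G)$, some $j$ satisfies $\E_G[y_j(X)]>0$ and $U_G(d_j)>q$.
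\end{lemma}

\begin{proof}
Fix $G$ and $q$, where we may assume that $q$ is rational. Mixing a nearly optimal rule with a suitable starter rule gives a rule $d$ with $U_G(d)>q$ and $\epsilon:=D_G(d)/4>0$. Consider
\[
1+D_\theta(d)=\E_\theta\big[1-(1-\alpha)S+S\one{\theta\in I}\big].
\]
The integrand is nonnegative, and it is lower semicontinuous in $\theta$ because $I$ is open. By Fatou's lemma and continuity of the density, $\theta\mapsto1+D_\theta(d)$ is lower semicontinuous. It is therefore an increasing limit of nonnegative continuous functions with compact support. Choose such a function $h$ with $\int h\,dG\ge1+D_G(d)-\epsilon$.

By (A), there is a bounded $g$ with $|\E_\theta[g(X)]-h(\theta)|\le\epsilon$ for all $\theta$. Then $y=g-1-\epsilon$ is a certificate for $d$, and $\E_G[y(X)]\ge D_G(d)-3\epsilon>0$.

Thus the marginal density of $X$ under $G$ belongs to the open set
\[
O_q(d,y)=\Big\{f\in L^1(\nu):\ \int yf\,d\nu>0,\ \int u_df\,d\nu>q\Big\}.
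\]
Since $L^1(\nu)$ is separable, the union of the sets $O_q(d,y)$ over all rules with certificates equals the union of countably many of them. Collect the corresponding pairs for all rational $q$, add the rule that never selects with certificate $0$, and enumerate, with repetitions if necessary.
\end{proof}

\subsection{A monotone algorithm}

The algorithm learns a rule and a certificate from a vanishing fraction of the data. It pays a fixed price for using the rule, and recovers the price through occasional refunds whose size is set by the certificate.

Fix the sequence of Lemma~\ref{lem:list} and any set $K_0\in\K$. For $k\ge1$ let
\[
L_k=\lceil\log(k+1)\rceil,\qquad\kappa_k=\frac1{4L_k},\qquad a_k=\frac{\alpha\gamma_k}{2k},
\]
where now $\gamma_k$ is proportional to $1/(k\log^2(k+1))$ and $\sum_k\gamma_k=1$.

\begin{definition}[Adaptive invest-CI]\label{def:adaptive}
Set $w_1=0$. Block $k=1,2,\dots$ consists of $k$ learning steps, $k$ starter steps and $k^2$ main steps, in this order.
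\begin{enumerate}
\item \emph{Learning steps.} Select nothing. Call $j\le L_k$ eligible if $\sup|y_j|\le L_k$ and the average of $y_j$ over these $k$ observations is at least $2/L_k$. Let $j_k$ be the eligible index with the largest average of $u_{d_j}$, taking the smallest in a tie, and put
\[
p_k=\min\{1,\ w_k/(2L_kk^2)\}.
\]
If no index is eligible, put $p_k=0$ and call the block idle.
\item \emph{Starter steps.} Apply $d^{a_k}$. Let $N_k$ be the number of selections.
\item \emph{Main steps.} Step $i$ is active if $\xi_i<p_k$, where $\xi_i$ is an independent uniform variable on $[0,1]$. An inactive step selects nothing. An active step applies $d_{j_k}$ unless an independent coin, with probability $\kappa_k$, makes it a \emph{probe}. A probe reports $K_0$ and earns the refund
\[
\rho_i=\frac{2L_k+(1-\kappa_k)\,y_{j_k}(X_i)-\kappa_k}{\kappa_k}.
\]
All other steps have $\rho_i=0$.
\item \emph{Update.} Set $w_{k+1}=w_k-2L_kk^2p_k+\sum_{i\text{ in block }k}\rho_i+\alpha N_k/2$.
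\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:oracle}
Under (A), adaptive invest-CI reports only sets in $\K$, and the following hold.
\begin{enumerate}
\item[(i)] For every fixed parameter sequence and every $T$, $\FCR(T)\le\alpha$ and $\mFCR(T)\le\alpha$.
\item[(ii)] If the $\theta_i$ are i.i.d.\ from a detectable $G$, then $T^{-1}\sum_{i\le T}S_iu(I_i)\to U^*(G)$ almost surely.
\item[(iii)] For such a $G$, consider any procedure with reports in $\K$ that satisfies $\E[\sum_{i\le T}V_i]\le\alpha\E[R_T]+o(T)$. It may be offline and may know $G$. Then $\limsup_T T^{-1}\E[\sum_{i\le T}S_iu(I_i)]\le U^*(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition on all learning observations. This fixes the indices $j_k$ and the idle blocks, and does not affect the other observations. Define scores and charges by
\[
(Z_i,C_i)=
\begin{cases}
(0,\ 0)&\text{at a learning step},\\
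(S_i,\ a_k)&\text{at a starter step of block }k,\\
(S_i+\rho_i,\ 2L_kp_k+\alpha S_i-\rho_i)&\text{at a main step of block }k.
\end{cases}
\]
Since $|y_{j_k}|\le L_k$ and $\kappa_k\le1/4\le L_k/4$, every probe has
\begin{equation}\label{eq:rho}
2L_k+1\le3L_k^2\le\rho_i\le12L_k^2.
\end{equation}
We check the hypotheses of Proposition~\ref{prop:mfcr} and Theorem~\ref{thm:main}(a).

\emph{Monotonicity.} The quantity $w_k-2L_kk^2p_k$ equals $w_k$ in an idle block and $(w_k-2L_kk^2)_+$ otherwise. Also, $\rho_i=(Z_i-1)_+$, and $N_k$ is a sum of scores. By induction, $w_k$ and $p_k$ are nondecreasing functions of earlier scores. The score of a main step is $\one{\xi_i<p_k}$ times a nonnegative quantity that does not involve earlier scores. So the scores are monotone.

\emph{Calibration.} This is immediate at learning steps, at starter steps and at main steps of idle blocks. At any other main step, the certificate property gives
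\[
\E_\theta[V_i-C_i]\le p_k\big\{\kappa_k-(1-\kappa_k)D_\theta(d_{j_k})\big\}-2L_kp_k
+p_k\big\{2L_k+(1-\kappa_k)\E_\theta[y_{j_k}(X)]-\kappa_k\big\}\le0.
\]
If $s\ge1$, the event $\{Z_i>s\}$ contains only probes. There $C_i\le0$ by \eqref{eq:rho}, so $V_i-C_i\ge0$, and removing this event preserves the inequality. If $s<1$, then $V_i=0$ and $C_i\ge0$ on $\{Z_i\le s\}$. This proves \eqref{eq:cal}.

\emph{Invariant.} Let $R'$ and $R''$ count the starter and main selections up to time $T$. The starter charges total at most $\alpha/2$. Since $w_k\ge2L_kk^2p_k$ for every $k$, the prices $2L_kp_k$ paid up to time $T$ total at most $\sum_{i\le T}\rho_i+\alpha R'/2$. Hence
\[
\sum_{i\le T}C_i\le\alpha/2+\alpha R'/2+\alpha R''.
\]
If $R'\ge1$, this is at most $\alpha R_T$. If $R'=0$, then no wealth has been earned, so $R''=0$ and the bound is $\alpha/2$. Averaging over the learning observations completes the proof of (i).

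\smallskip
(ii) Consider the learning averages of $y_j$ and $u_{d_j}$ in block $k$, for those $j\le L_k$ with $\sup|y_j|\le L_k$. By Hoeffding's inequality, they are all within $1/L_k$ of their means, except with probability at most $4L_k\exp(-k/(2L_k^4))$. This is summable in $k$.

By the Borel--Cantelli lemma, almost surely each index supplied by Lemma~\ref{lem:list} is eligible in all late blocks. So almost surely
\begin{equation}\label{eq:learned}
\text{for all large $k$, block $k$ is not idle and }\ \E_G[y_{j_k}(X)]\ge1/L_k,
\end{equation}
and $\liminf_kU_G(d_{j_k})\ge U^*(G)$. Since \eqref{eq:learned} implies $D_G(d_{j_k})>0$, in fact $U_G(d_{j_k})\to U^*(G)$.

Lemma~\ref{lem:saturate} below shows that $p_k=1$ for all large $k$. The conditional mean utility of a main step is then within $\kappa_k$ of $U_G(d_{j_k})$. Main steps have asymptotic density one, so the strong law for bounded martingale differences gives (ii).

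\smallskip
(iii) Choose $i$ uniformly from $\{1,\dots,T\}$, and regard $i$ and the other observations as external randomization. They are independent of $(\theta_i,X_i)$, so the procedure's action at $i$ is a rule $d$. Its value $U_G(d)$ is the procedure's expected average utility, and $D_G(d)\ge-\delta_T$ with $0\le\delta_T\to0$.

Fix a starter rule with $D_G(d^a)=\sigma>0$. For large $T$, use $d^a$ with probability $\delta_T/\sigma$ and $d$ otherwise. This mixture has $D_G\ge0$, so $(1-\delta_T/\sigma)U_G(d)\le U^*(G)$.
\end{proof}

It remains to show that the wealth eventually pays for every main step.

\begin{lemma}\label{lem:saturate}
If the $\theta_i$ are i.i.d.\ from a detectable $G$, then almost surely $p_k=1$ for all large $k$.
\end{lemma}

\begin{proof}
Condition on learning observations that satisfy \eqref{eq:learned}. Let $K$ be a large power of two, and put $L=L_{8K}$ and $\eta=1/(72L^4)$.

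At a main step of block $l\in[K,8K]$, expectations given the past satisfy, by \eqref{eq:rho} and \eqref{eq:learned},
\[
p_l\Big(2L_l+\frac1{2L}\Big)\le\E[\rho_i]\le3Lp_l,\qquad\E[\rho_i^2]\le36L^3p_l.
\]
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that
\[
\E\exp\Big\{-\eta\Big(\rho_i-2L_lp_l-\frac{p_l}{4L}\Big)\Big\}\le\exp\Big\{-\frac{\eta p_l}{4L}+18\eta^2L^3p_l\Big\}=1.
\]
The running product of these exponentials is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-K^{-2}$,
\begin{equation}\label{eq:wealth}
w_k\ge\frac\alpha2\sum_{K\le l<k}N_l+\frac1{4L}\sum_{K\le l<k}l^2p_l-144L^4\log K\qquad\text{for all }k\in[K,8K].
\end{equation}

The count $\sum_{K\le l<2K}N_l$ is a sum of independent Bernoulli variables. Its mean is $m_K=\sum_{K\le l<2K}l\,\pi_G(a_l)$. In this range $a_l\le1/K$, and $\sum_{K\le l<2K}la_l$ is of order $1/\log^2K$. So \eqref{eq:detect} gives $m_K/\log^5K\to\infty$. By Chebyshev's inequality, the count is at least $m_K/2$ with probability at least $1-4/m_K$.

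Both failure probabilities are summable over powers of two. As $L=O(\log K)$, it follows from \eqref{eq:wealth} that, almost surely, for all large $K$,
\[
w_k\ge v_k:=1+\frac1{4L}\sum_{2K\le l<k}l^2p_l\qquad\text{for all }k\in[2K,8K].
\]
In this range $l^2p_l\ge\min\{K^2,v_l/(2L)\}$, which is at least $v_l/(128L)$ as long as $v_l\le128LK^2$. Until it passes $128LK^2$, the nondecreasing sequence $v_l$ therefore grows by a factor of at least $1+1/(512L^2)$ per block. For large $K$ it passes this value within $2K$ blocks. Thus $w_k\ge128LK^2\ge2L_kk^2$, and hence $p_k=1$, for all $k\in[4K,8K]$. These ranges cover all large $k$.
\end{proof}

\begin{remark}
Part (iii) of Theorem~\ref{thm:oracle} covers every procedure that controls the mFCR. It also covers every procedure that controls the FCR and has $\mathrm{Var}(R_T/T)\to0$, because $\E[\FCP(T)R_T]\le\alpha\E[R_T]+\E|R_T-\E R_T|$. A restriction of this kind is to be expected. In testing, \citet{NW} show that one can exceed the corresponding oracle by randomizing the entire run between a liberal and a conservative rule.
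\end{remark}

\subsection{Localization and sign-classification for normal means}

The following covers the sign problem ($l_0=r_0=0$), as well as the localization example in Section~7 of \citet{WR}.

\begin{corollary}\label{cor:normal}
Let $X_i\sim N(\theta_i,1)$ with $\Theta=\R$, and fix $l_0\le r_0$. Let $\K$ consist of the open intervals contained in $(-\infty,l_0)$ or in $(r_0,\infty)$. For each utility $u$, there is one online procedure for which the conclusions of Theorem~\ref{thm:oracle} hold for \emph{every} distribution $G$ on $\R$.
\end{corollary}

\begin{proof}
A continuous $h$ with compact support is the uniform limit of its convolutions $h_n$ with Fej\'er kernels. Each $h_n$ has a continuous, compactly supported Fourier transform $\widehat h_n$. The real function
\[
g_n(x)=\frac1{2\pi}\int\widehat h_n(\omega)\,e^{\omega^2/2}e^{\mathrm i\omega x}\,d\omega
\]
is bounded and satisfies $\E_\theta[g_n(X)]=h_n(\theta)$. This proves (A).

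Let $d^a$ report $(r_0,\infty)$ if $X>r_0+z_{a/2}$, and $(-\infty,l_0)$ if $X<l_0-z_{a/2}$. Its error probability is at most $a$ for every $\theta$. If $G$ puts mass $c>0$ at distance at least $\mu>0$ from $[l_0,r_0]$, then
\[
\pi_G(a)\ge c\,\Phi(\mu-z_{a/2})\ge\frac{ca}2\exp(\mu z_{a/2}-\mu^2/2).
\]
Since $z_{a/2}\sim\sqrt{2\log(1/a)}$, such a $G$ is detectable.

Otherwise $G$ is supported on $[l_0,r_0]$, every report is wrong, and $U^*(G)=0$. Control of the mFCR then gives $\E[R_T]\le\alpha/(1-\alpha)$ for all $T$, which implies (ii). The hypothesis of (iii) gives $\E[R_T]=o(T)$, which implies its conclusion.
\end{proof}

The functions $g_n$ come from the deconvolution kernel construction of \citet{StC}. Estimating functionals of $G$ by such averages, with control of the worst-case bias, is also the approach of \citet{IW}.

\subsection{A limitation of levels fixed in advance}

Consider the sign problem with $u\equiv1$. Conditional intervals cannot be used at all, since any report from $\K$ has conditional coverage zero at $\theta=0$. The next bound applies to every LORD-CI procedure. It also applies to e-LOND-CI, whose levels are $\alpha\gamma_i(R_{i-1}+1)$ for weights $\gamma_i$ with sum at most one.

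\begin{proposition}\label{prop:gap}
Suppose that a procedure reports only sets in $\K$, and that these are marginal $(1-\alpha_i)$ intervals at levels determined by the past, with $\sum_{i\le T}\alpha_i\le\alpha(R_T+1)$ for all $T$. Let $|\theta_i|\le\mu$ for all $i$, and assume that $q:=\log(1/\alpha)/\mu^2>1$. Then
\[
\limsup_{T\to\infty}\E[R_T]/T\le\alpha^{(q-1)/2}.
\]
The same holds if the $\theta_i$ are i.i.d.\ on $[-\mu,\mu]$.
\end{proposition}

\begin{proof}
No set in $\K$ contains zero, so $\Pb_0\{S_i=1\}\le\alpha_i$. H\"older's inequality for the likelihood ratio gives $\Pb_\theta\{S_i=1\}\le e^{(q-1)\mu^2/2}\alpha_i^{1-1/q}$ for $|\theta|\le\mu$. By Jensen's inequality, $r_T=\E[R_T]/T$ satisfies
\[
r_T\le e^{(q-1)\mu^2/2}\{\alpha(r_T+1/T)\}^{1-1/q}.
\]
Hence $\limsup_Tr_T\le(\alpha e^{q\mu^2/2})^{q-1}=\alpha^{(q-1)/2}$.
\end{proof}

For an extreme example, take $\alpha=0.1$ and any $G$ on $[-1/2,1/2]$ with at least $90\%$ of its mass on positive values. In the long run, these procedures classify an expected fraction below $10^{-4}$ of the signs. Always reporting $(0,\infty)$ has $D_G\ge0$, so $U^*(G)=1$, and adaptive invest-CI classifies a fraction tending to one.

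The gap does not require an imbalance of signs. Let $G$ put equal mass on $\pm\mu$. Reporting the sign of $X$ when $|X|\ge\log(1/\alpha)/(2\mu)$ has posterior error probability $1/(1+e^{2\mu|X|})\le\alpha$. Therefore
\[
U^*(G)\ge\Phi\Big(-\frac{\log(1/\alpha)}{2\mu}\Big)=\alpha^{(1/8+o(1))q}\qquad\text{as }\mu\to0,
\]
which exceeds the bound of Proposition~\ref{prop:gap} by an unbounded factor.

\section{Discussion}\label{sec:discussion}

Online FCR control does not require a confidence level fixed before each observation. A calibrated charge is enough. Nonnegative charges give explicit interval versions of the adaptive online tests, and signed charges reach the Bayes oracle while remaining valid for all fixed parameters.

The results have limits. Like the theorem it extends, Theorem~\ref{thm:main} assumes independent observations and a fixed horizon, and part (a) assumes monotonicity. It therefore does not replace e-LOND-CI when the dependence is unknown. Theorem~\ref{thm:converse} concerns a fixed interval rule and one member of the SAFFRON family; it makes no claim about rules that change over time.

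Theorem~\ref{thm:oracle} is an existence result. The sequence in Lemma~\ref{lem:list} is not explicit, and the procedure makes randomized probe reports at a vanishing fraction of the steps. Its convergence is pointwise in $G$, and this cannot be avoided. In the sign problem with $u\equiv1$, a point mass at any $\mu>0$ has $U^*=1$. Yet FCR control at $\theta_i\equiv0$ forces the probability of any selection by a fixed time $T$ to be at most $\alpha+o(1)$ as $\mu\to0$. For applications, the procedures of Section~\ref{sec:tests} are the ones to use. Finding a practical algorithm with signed charges, and its rate of convergence over restricted classes of $G$, remains open.

\end{document}
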